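# Adding arms can break the cube-root barrier: rank-based estimation of monotone treatment regimes with an unspecified main effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank correlation estimators of individualized treatment rules allow an unknown link, but their root-$n$ theory requires a correctly specified main effect. We study a trial that randomizes $n$ patients equally to $K$ arms, each with its own linear effect. The link is unknown, the main effect need not be smooth, and a fraction $\rho$ of the responses may be corrupted. We assume a fixed number of continuous covariates, a link with positive slope and $s\ge2$ derivatives, and well-spread arm coefficients. Randomly drawn coefficients are well spread with high probability when $K$ is large. Up to logarithmic factors, the minimax error for the coefficients of the optimal rule is then the smaller of one and

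$$(K/n)^{1/2}+(nK^{s-1})^{-1/3}+K\rho+(\rho/K^{s-1})^{1/2}.$$

A rank-based estimator attains this rate. Dividing the same patients among more arms can therefore improve the pairwise comparisons, from $n^{-1/3}$ to $n^{-s/(2s+1)}$ in the absence of outliers. For the logistic link with randomly drawn arms and no outliers, the optimal exponent moves from $1/3$ to $1/2$ when $K$ passes the order $\log n$.

*Keywords:* Generalized regression; Individualized treatment rule; Minimax rate; Multiple treatments; Outlier; Rank

## 1. Introduction

An individualized treatment rule selects a treatment from a patient's covariates. The covariates also affect the response directly, and this main effect is hard to model, so much work has sought to avoid modeling it. Qian and Murphy (2011) analyzed regression-based rules. Zhang et al. (2012) and Zhao et al. (2012) optimized weighted estimates of the value of a rule. Lu et al. (2013) used randomization to remove the main effect when the interaction is linear on the scale of the mean. Without such a scale, value maximization behaves like the maximum score estimator of Manski (1975) and converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990; Wang et al., 2018). Smoothing improves this rate if the treatment contrast is smooth in the covariates (Horowitz, 1992; Wu and Wang, 2021). Fan et al. (2017) obtained root-$n$ slopes and a cube-root threshold for a single-index contrast. Lou et al. (2018) and Qi et al. (2020) considered several arms.

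Zhang, Huang and Sun (2020) used the generalized regression model of Han (1987) to estimate a two-arm rule from ranks at the root-$n$ rate. Their theory takes the main effect to be linear. Related work on rank estimation and unknown links also imposes an index form on the whole regression (Fan et al., 2020; Ma and Cai, 2025; Arya and Ong, 2026). Zhang et al. (2020) examined outliers and misspecified main effects by simulation, and left the case of three or more arms open.

In this article, we show that these three issues are linked: the number of arms determines the cost of an unspecified main effect and of outliers. Our results assume a fixed number of continuous covariates, a smooth link with positive slope, and well-spread arms.

First, we construct a rank-based estimator whose error bound, up to logarithms, decreases in $K$ over a polynomial range. This happens although every new arm brings new parameters and takes patients from the other arms. Second, we prove a lower bound that matches in $n$, $K$ and $\rho$, up to logarithms. It holds even when the link and all but one arm are known. Third, we locate the transition for logistic responses with randomly drawn arms and no outliers. The best error is $n^{-1/3+o(1)}$ when $K=o(\log n)$, and it is $n^{-1/2+o(1)}$ when $\log n\ll K=n^{o(1)}$.

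The mechanism is as follows. An unspecified main effect gives each patient a different unknown response curve. Two arms can then be compared reliably only where they nearly tie. Other arms supply further points on the same curve, and interpolation through those points corrects for an imperfect tie. The correction is linear in the responses, so randomization estimates it although each patient receives only one arm.

The closest ideas that we know come from panel data. Abrevaya (2000) studied rank estimation with fixed effects, and Chamberlain (2010) proved limits on root-$n$ estimation in binary panels. Bonhomme (2012) and Dhaene and Weidner (2023) removed individual effects, exactly or approximately, from specified likelihoods. Chernozhukov et al. (2013) showed that identified sets shrink as panels lengthen. Those settings have several responses per subject. Lewbel (2000) obtained root-$n$ rates from one response using a continuous special regressor, which our model lacks. Our initial estimator recovers points from pairwise directions, as in Hand et al. (2018). Our lower bounds use randomly generated rough nuisance functions, as in Robins and Ritov (1997).

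Section 2 describes the model and Section 3 the estimator. Section 4 states the bounds, and Section 5 applies them to the choice of the number of arms. Section 6 concludes. All proofs are in the Appendix.

## 2. Monotone individualized treatment rule with K arms

Let $X\in\mathbb R^p$ be the covariates, with $p\ge1$ fixed, and put $\tilde X=(1,X')'$. We consider the model

$$Y=g\{h(\mu(X)+\tilde X'\beta_A,\ \epsilon)\}.\tag{2.1}$$

The treatment $A$ is uniform on $\{1,\dots,K\}$ and independent of $(X,\epsilon)$. The function $g$ is nondecreasing, and $h$ is nondecreasing in its first argument. Both are unknown, as is the measurable function $\mu$. The law of $\epsilon$ may depend on $X$. The model of Zhang et al. (2020) has $K=2$, a linear $\mu$ and $\beta_1=-\beta_2$.

The recorded response $Z$ may differ from $Y$, subject to

$$P(Z\ne Y)\le\rho.\tag{2.2}$$

Which responses are changed, and how, may depend on $(X,A,Y)$. We observe $n$ independent copies $(X_i,A_i,Z_i)$.

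When larger responses are preferred, the optimal rule is $D^*(x)=\arg\max_a\tilde x'\beta_a$. It is unaffected by a common translation or positive rescaling of $B=(\beta_1,\dots,\beta_K)$. We therefore use the loss

$$d(\hat B,B)=\inf_{\lambda>0,\ \gamma\in\mathbb R^{p+1}}\ \max_{1\le a\le K}\|\lambda\hat\beta_a+\gamma-\beta_a\|.\tag{2.3}$$

If $\|\beta_a-\beta_b\|$ is bounded below, the angle between $\hat\beta_a-\hat\beta_b$ and $\beta_a-\beta_b$ is $O\{d(\hat B,B)\}$. Thus (2.3) controls the rule for choosing between any two separated arms. We write $\beta^\circ$ for a vector $\beta$ with its intercept deleted.

## 3. Estimation procedure

Split the sample into three parts of nearly equal size. Steps 2 and 3 use patients whose covariates lie in a ball $\mathcal X$, defined in Section 4. The tuning parameters $c_1,C_1,\tau,\sigma,\ell,J,T$ are specified in the Appendix.

**Step 1 (ranks).** For patient $i$ in the second or third part, let $R_i$ be the average of $I(Z_j<Z_i)+I(Z_j=Z_i)/2$ over $j$ in the first part. The responses are used only through these relative ranks.

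**Step 2 (pairwise comparisons).** On the second part, of size $n_2$, define for $a\ne b$

$$\hat S_{ab}(u)=\frac K{n_2}\sum_iR_i\{I(A_i=a)-I(A_i=b)\}\,I(X_i\in\mathcal X,\ \tilde X_i'u>0).$$

Let $\hat u_{ab}$ maximize $\hat S_{ab}$ over unit vectors. Keep the pairs in which each arm is sometimes clearly better:

$$\mathcal E=\big\{(a,b):\min\{\hat S_{ab}(\hat u_{ab}),\hat S_{ba}(\hat u_{ba})\}\ge2c_1\big\}.$$

If $\mathcal E$ is empty, return zero. Otherwise fix $(a_0,b_0)\in\mathcal E$ and let $B^{(0)}$ solve the convex problem

$$\min_{v_1,\dots,v_K}\ \max_{(a,b)\in\mathcal E}\|(I-\hat u_{ab}\hat u_{ab}')(v_a-v_b)\|\quad\text{subject to }v_{b_0}=0,\ v_{a_0}=\hat u_{a_0b_0}.\tag{3.1}$$

**Step 3 (interpolated comparisons).** Given $B^{(k)}$ and $x$, put $\hat\eta_a=\tilde x'\beta_a^{(k)}$. Call $(a,b)\in\mathcal E$ *active* at $x\in\mathcal X$ if

- $|\hat\eta_a-\hat\eta_b|\le\sigma$, and
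- there are $J$ arms $e_1,\dots,e_J$ whose indices $\hat\eta_{e_j}$ are at least $\ell$ apart and lie within $C_1J\ell$ of $(\hat\eta_a+\hat\eta_b)/2$.

Select these arms greedily from left to right. Let $q_1,\dots,q_J$ be the Lagrange basis polynomials for their indices. For an active pair define

$$w_{ab}(x,e)=I(e=a)-I(e=b)-\sum_{j=1}^J\{q_j(\hat\eta_a)-q_j(\hat\eta_b)\}I(e=e_j),\tag{3.2}$$

and set $w_{ab}(x,e)=0$ in all other cases. By construction,

$$\sum_{e=1}^Kw_{ab}(x,e)\,q(\hat\eta_e)=0\quad\text{for every polynomial }q\text{ of degree below }J.\tag{3.3}$$

The contrast therefore nearly removes any smooth response curve, however that curve varies with $x$.

Divide the third part into $T$ batches of size $m$. Using a new batch for each $k=0,\dots,T-1$, update every arm by

$$\beta_a^{(k+1)}=\beta_a^{(k)}+\frac{\tau}{m\sigma}\sum_{i\in\text{batch }k}R_i\tilde X_i\sum_bw_{ab}(X_i,A_i).\tag{3.4}$$

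The estimator is $\hat B=B^{(T)}$, and the estimated rule is $\hat D(x)=\arg\max_a\tilde x'\hat\beta_a$.

## 4. Asymptotic properties

Fix an integer $s\ge2$ and constants $L,M\ge2$. Let $\mathcal X=\{x:\|x\|\le3L^2\}$. With $Y_u=g\{h(\mu(X)+u,\epsilon)\}$, define the link

$$\Lambda(u,x,y)=P(Y_u>y\mid X=x)+\tfrac12P(Y_u=y\mid X=x).$$

We use the following conditions.

(C.1) On $\mathcal X$, the vector $X$ has a density between $1/M$ and $M$.

(C.2) For $x\in\mathcal X$ and $|u|\le5L^3$:

- (i) for every $y$, the first $s-1$ derivatives of $\Lambda$ in $u$ are bounded by $M$, and the last of them is $M$-Lipschitz in $u$;
- (ii) $\partial\Lambda/\partial u\ge1/M$ for all $y$ in a fixed set $\mathcal Y$ with $P(Y\in\mathcal Y)\ge1/M$.

(C.3) All $\|\beta_a\|\le L$, and some arms can be designated *central* so that:

- (i) for $x\in\mathcal X$, every interval of length $r$ contains at most $M(Kr+\log K)$ of the indices $\tilde x'\beta_a$;
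- (ii) for $x\in\mathcal X$, central $b$ and $M\log K/K\le r\le1/M$, there are at least $Kr/M$ indices within $r$ of $\tilde x'\beta_b$ that are mutually at least $1/K$ apart;
- (iii) for any five lines in $\mathbb R^{p+1}$, at least $K/L$ central arms have coefficient vectors at distance at least $1/L$ from all five.

Condition (C.2) asks for no regularity in $x$. We call the link *analytic* if, in addition, $|\partial^j\Lambda/\partial u^j|\le j!M^j$ for all $j\ge1$ on the same domain. For example, let $Y=g\{\mu(X)+\tilde X'\beta_A+\epsilon\}$ with independent normal or logistic $\epsilon$, nonconstant $g$, and $\mu$ bounded on $\mathcal X$. Then (C.2) holds and the link is analytic, for suitable $M$. This covers binary, ordinal, censored and transformed responses.

Condition (C.3) says that the indices are evenly spread and that the coefficient vectors are not concentrated near a few lines. The estimator does not need to know which arms are central. Call the arms *generic* if $\beta_2,\dots,\beta_K$ are drawn independently from a fixed bounded density that has bounded support and is bounded below on some ball.

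**Proposition 1.** *For generic arms there are constants $L,M$ such that, with probability tending to one as $K\to\infty$, condition (C.3) holds for every $\beta_1$ with $\|\beta_1\|\le1$.*

Throughout, $n\ge3$. The positive constants $c,C$ depend only on $p,s,L,M$ and, for generic arms, on their density. Put

$$r_n=\Big(\frac Kn\Big)^{1/2}+\Big(\frac1{nK^{s-1}}\Big)^{1/3}+K\rho+\Big(\frac{\rho}{K^{s-1}}\Big)^{1/2}.\tag{4.1}$$

**Theorem 1.** *Under (C.1)–(C.3), the tuning parameters can be chosen as functions of $(n,K,\rho,p,s,L,M)$ so that, with probability at least $1-1/n$,*

$$d(\hat B,B)\le C(\log n)^s\,r_n.$$

By (C.2)(i), the expectation of any nondecreasing utility with values in $[0,1]$ is Lipschitz in the index. Hence $\hat D$ loses at most $Cd(\hat B,B)$ in expected utility at each $x\in\mathcal X$. When the choice is between two arms with separated slopes, mistakes are confined to a slab of width $Cd(\hat B,B)$. The average loss over $\mathcal X$ is then at most $Cd(\hat B,B)^2$.

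For the lower bounds we use the binary submodel

$$P(Y=1\mid X,A)=F\{\mu(X)+\tilde X'\beta_A\},\qquad|\mu|\le1,\qquad X\text{ uniform on }\mathcal X.\tag{4.2}$$

Here $F$ and $\beta_2,\dots,\beta_K$ are known, and $L$ is as in Proposition 1. Let $F_s$ be the distribution function of $E_1+\dots+E_{s-1}-E_s$, where the $E_j$ are independent standard exponentials. For $F=F_s$, conditions (C.1)–(C.2) hold with a fixed $M$.

Call $t\in(0,1]$ *undetectable* if every test of $\beta_1=(-t,0,\dots,0)'$ against $\beta_1=0$ errs with probability at least $1/3$, under one of the two hypotheses, for some $\mu$ and some outliers satisfying (2.2).

**Theorem 2.** *Consider (4.2) with $F=F_s$, any $K\ge2$ and any $\rho\in[0,1]$. With probability at least $0.9$ over generic arms, there is an undetectable*

$$t\ge c\min\{1,(\log n)^{-s/2}r_n\}.$$

*If (C.3) also holds, every estimator has $d(\hat B,B)\ge ct$ with probability at least $1/3$ at some distribution under the two hypotheses.*

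Proposition 1 and Theorems 1–2 identify $\min(1,r_n)$ as the minimax rate under (C.1)–(C.3), up to logarithms, once $L$, then $M$ and $K$, exceed fixed constants. Analytic links need far fewer arms.

**Theorem 3.** *Let $\rho=0$ and $0<\delta<1/4$. There are $c_\delta,C_\delta>0$ such that the following hold for all large $n$.*

*(a) Assume (C.1)–(C.3) with an unknown analytic link, and let $C_\delta\log n\le K\le n^\delta$. With suitable tuning, $d(\hat B,B)\le n^{-1/2+\delta}$ with probability at least $1-1/n$.*

*(b) Consider (4.2) with the known logistic link, and let $2\le K\le c_\delta\log n$. With probability at least $0.9$ over generic arms, $t=n^{-1/3-\delta}$ is undetectable, with the same consequence for estimation as in Theorem 2.*

## 5. Application to the choice of the number of arms

Suppose that the rule for choosing between two arms with separated slopes is of interest, and that further generic arms can be added while $n$ stays fixed. For $\rho=0$, the best worst-case error is as follows, up to logarithms.

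| Number of arms | Error |
|---|---|
| fixed | $n^{-1/3}$ |
| $K\le n^{1/(2s+1)}$ | $(nK^{s-1})^{-1/3}$ |
| $K\asymp n^{1/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| $n^{1/(2s+1)}\le K\le n$ | $(K/n)^{1/2}$ |

For very small $K$, condition (C.3) fails. The first row then follows from Theorem 2 and the pairwise bound (A.2) below, which needs only (C.1), (C.2) and $\|\beta_a\|\le L$.

The last row is the parametric rate for an arm with $n/K$ patients. In that range, ignorance of the link and the main effect costs only logarithms. The first row shows that no two-arm estimator retains a root-$n$ rate uniformly over unspecified main effects in (2.1). Faster rates remain possible in submodels, such as the linear mean model of Lu et al. (2013).

Extra arms also protect against outliers. The last two terms of (4.1) have order $\rho^{1/2}$ for fixed $K$, and order $\rho^{s/(s+1)}$ for $K\asymp\rho^{-1/(s+1)}$.

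## 6. Concluding remarks

Under (C.1)–(C.3), we have determined up to logarithms how accurately a monotone multi-arm rule can be learned without a model for the main effect. Ranks suffice to attain this accuracy. Smoothness of the link does not improve the exponent for a fixed number of generic arms, but it does once their number grows fast enough.

The results concern rates. We have not optimized the constants or studied the estimator numerically, so we do not claim a gain at any given trial size. The tuning uses $s$, $L$, $M$ and a bound on $\rho$. Adaptive tuning, limiting distributions, growing $p$ and discrete covariates are not treated here.

## Appendix

Put

$$N=n/(\log n)^3,\qquad\rho'=\rho\log n,\qquad r_0=(K/N)^{1/3}+(K\rho')^{1/2}.$$

Note that $1\le\|\tilde x\|\le4L^2$ on $\mathcal X$. For an array $V=(v_1,\dots,v_K)$, let $\|V\|_\infty=\max_a\|v_a\|$ and $\|V\|_2^2=K^{-1}\sum_a\|v_a\|^2$.

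Let $\mathcal T$ be the space of arrays $(\lambda\beta_a+\gamma)_a$ with $\lambda\in\mathbb R$ and $\gamma\in\mathbb R^{p+1}$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. Write $a\sim b$ if $\|\beta_a^\circ-\beta_b^\circ\|\ge1/L$ and at least one of $a,b$ is central. Let $P_{ab}$ project onto the orthogonal complement of $\beta_a-\beta_b$.

**Proof of Proposition 1.** Suppose the density is bounded below on the ball of radius $3r_*$ about $\beta_*$. Call $a\ge2$ central if $\|\beta_a-\beta_*\|\le r_*$. The $1/L$-neighborhood of a line has probability $O(L^{-p})$, and these neighborhoods form a VC class. For large $L$, the uniform law of large numbers gives (iii).

Fix this $L$. For $x\in\mathcal X$, the density of $\tilde x'\beta_a$ is at most $C$. It is at least $c$ on $I_x=\{u:|u-\tilde x'\beta_*|\le2r_*\|\tilde x\|\}$, which contains the $r_*$-neighborhood of every central index.

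Take a $1/(LK)$-net of $\mathcal X$, and divide the real line into cells of length $3/K$. There are polynomially many net points and relevant runs of consecutive cells. Binomial tails and a union bound show that every run of $j$ cells contains at most $C(j+\log K)$ indices, with probability tending to one.

For a run of $j$ cells in $I_x$, the probability that at most $\kappa j$ cells are occupied is at most

$$\binom j{\lfloor\kappa j\rfloor}\exp\{-c(1-\kappa)j\}\le\exp(-cj/2)$$

for a small constant $\kappa$. Thus, with probability tending to one, all such runs with $j\ge C\log K$ have more than $\kappa j$ occupied cells. Select one index from every second occupied cell. Passing from a net point to $x$ moves each index by at most $1/K$. This proves (i) and (ii) for large $M$. Arm 1 changes the counts by at most one. □

**Lemma 1.** *Assume (C.3).*

*(a) For all $a$ and $v$, $K^{-1}\sum_{b\sim a}\|P_{ab}v\|^2\ge c\|v\|^2$.*

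*(b) Given $V$, put $r_{ab}=\|P_{ab}(v_a-v_b)\|$, $Q_a=K^{-1}\sum_{b\sim a}r_{ab}^2$ and $Q=K^{-1}\sum_aQ_a$. There are $\lambda,\gamma$ such that $\|v_a-\lambda\beta_a-\gamma\|^2\le C(Q_a+Q)$ for all $a$.*

*(c) On $\mathcal T$, the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $|\lambda|+\|\gamma\|$ agree up to constants. In particular, $\|\Pi V\|_\infty\le C\|V\|_2$.*

**Proof.** Call a line vertical if it is parallel to the intercept axis. The distance from $\beta_b$ to the vertical line through $\beta_a$ is $\|\beta_a^\circ-\beta_b^\circ\|$.

(a) Apply (C.3)(iii) to that line and to $\beta_a+\mathbb Rv$. This gives at least $K/L$ central arms $b\sim a$ with $\|P_{ab}v\|\ge\|v\|/(2L^2)$. These arms can also be required to avoid three further lines.

(b) There are at least $K^2/L$ ordered pairs $a\sim b$. By averaging, one of them has $r_{ab}^2+Q_a+Q_b\le3LQ$. Subtracting an element of $\mathcal T$ leaves all the residuals $r_{\cdot\cdot}$ unchanged. We may therefore assume $v_a=0$ and $\|v_b\|=r_{ab}$.

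Let $\mathcal C$ consist of the central arms at distance at least $1/L$ from three lines: the line through $\beta_a,\beta_b$, and the vertical lines through these two points. For $e\in\mathcal C$, the angle between $\beta_e-\beta_a$ and $\beta_e-\beta_b$ has sine at least $1/(4L^4)$. Hence

$$\|v_e\|\le C(\|P_{ae}v_e\|+\|P_{be}v_e\|)\le C(r_{ae}+r_{be}+r_{ab}),$$

so $K^{-1}\sum_{e\in\mathcal C}\|v_e\|^2\le CQ$. For any arm $f$, the argument for (a), with these three further lines, gives

$$\|v_f\|^2\le\frac CK\sum_{e\in\mathcal C,\ e\sim f}\|P_{fe}v_f\|^2\le C(Q_f+Q).$$

(c) Let $\bar\beta$ be the mean of the $\beta_a$. Then

$$\|(\lambda\beta_a+\gamma)_a\|_2^2=\lambda^2K^{-1}\sum_a\|\beta_a-\bar\beta\|^2+\|\lambda\bar\beta+\gamma\|^2.$$

The coefficient of $\lambda^2$ is at least $L^{-3}$ by (C.3)(iii), and all $\|\beta_a\|\le L$. □

Let $G_x(u)$ be the average of $\Lambda(u,x,Z_j)$ over the first part of the sample. Given that part, the relative rank of an uncorrupted response has conditional mean $G_X(\tilde X'\beta_A)$. The function $G_x$ inherits the upper derivative bounds of $\Lambda$.

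**Lemma 2.** *Assume (C.1)–(C.3), and let $r_0$ be below a small constant. For a suitable constant $c_1$, the following hold with probability at least $1-1/(2n)$.*

*(a) $c\le G_x'(u)\le C$ for $x\in\mathcal X$ and $|u|\le5L^3$.*

*(b) The set $\mathcal E$ contains all pairs $a\sim b$. For $(a,b)\in\mathcal E$ and $\theta=\beta_a-\beta_b$, we have $\|\theta^\circ\|\ge c$. For every $v\perp\theta$, there is a ball in $\mathcal X$ of radius $c$, centered on $\{x:\tilde x'\theta=0\}$, on which $\tilde x'v$ has constant sign and modulus at least $c\|v\|$.*

*(c) Put $\lambda^\dagger=1/\|\beta_{a_0}-\beta_{b_0}\|$ and $B^\dagger=\{\lambda^\dagger(\beta_a-\beta_{b_0})\}_a$. Then $c\le\lambda^\dagger\le C$ and $\|B^{(0)}-B^\dagger\|_\infty\le Cr_0$.*

**Proof.** (a) Small $r_0$ implies that $n$ is large and $\rho$ is small. By Hoeffding's inequality, a fraction at least $1/(2M)$ of the first responses lies in $\mathcal Y$, except with probability $\exp(-cn)$. Every $\Lambda(\cdot,x,y)$ is nondecreasing, so (a) follows. We now condition on the first part.

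(b) Let $\zeta(x)=G_x(\tilde x'\beta_a)-G_x(\tilde x'\beta_b)$. By (a), it has the sign of $\tilde x'\theta$ and a comparable modulus. Put

$$S_{ab}(u)=E\{\zeta(X)I(X\in\mathcal X,\ \tilde X'u>0)\}.$$

Then $|E\hat S_{ab}(u)-S_{ab}(u)|\le K\rho$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1). For a class of sets of bounded VC dimension, with probability at least $1-n^{-2}$, every set $D$ in the class satisfies

$$|\mathbb P_{n_2}(D)-P(D)|\le C\big[\{P(D)\log n/n\}^{1/2}+\log n/n\big].\tag{A.1}$$

Apply this to the sets $\{R>z,\ A=a,\ X\in\mathcal X\cap H\}$, where $H$ is a halfspace or a difference of two halfspaces, and integrate over $z\in[0,1]$. In particular, $|\hat S_{ab}-S_{ab}|\le Cr_0$ uniformly in $a,b,u$.

If $\|\theta^\circ\|\ge1/L$, the hyperplane $\tilde x'\theta=0$ passes within $2L^2$ of the origin. The maxima of both $S_{ab}$ and $S_{ba}$ are then at least a positive constant, which we call $3c_1$. Such a pair therefore belongs to $\mathcal E$.

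Conversely, both maxima are at least $c_1$ for every pair in $\mathcal E$. Thus $\tilde x'\theta$ takes values above $c$ and below $-c$ on $\mathcal X$. It follows that $\|\theta^\circ\|\ge c$. It also follows that the point $x_0$ of the hyperplane nearest the origin is at distance at least $c$ inside $\mathcal X$.

For a unit vector $v\perp\theta$ with intercept $v_0$, put $x_1=x_0+\kappa(v^\circ-v_0x_0)$, where $\kappa$ is a small constant. This point lies on the hyperplane and well inside $\mathcal X$. Moreover,

$$v=(v_0-1/\kappa)\tilde x_0+\tilde x_1/\kappa.$$

Taking the inner product with $v$ gives $\max_{j=0,1}|\tilde x_j'v|\ge c$. A small ball about the maximizing point has the stated property.

(c) Fix a pair in $\mathcal E$ and put $u^*=\theta/\|\theta\|$. Write a unit vector as $u=u^*\cos\phi+v\sin\phi$, with unit $v\perp u^*$ and $0<\phi\le\pi$. The part of $\mathcal X$ on which $u$ and $u^*$ give different decisions has probability at most $C\phi$.

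In the ball from (b), take the points where $\tilde x'u^*$ has the sign opposite to $\tilde x'v$ and modulus between $\kappa\phi$ and $2\kappa\phi$. For a small constant $\kappa$, these points have probability at least $c\phi$, and the two decisions differ there. Hence $S_{ab}(u^*)-S_{ab}(u)\ge c\phi^2$. At $u=\hat u_{ab}$, inequality (A.1) now gives

$$c\phi^2\le C(\phi K\log n/n)^{1/2}+CK\log n/n+2K\rho.$$

Therefore

$$\|\hat u_{ab}-u^*\|\le Cr_0\quad\text{for all }(a,b)\in\mathcal E.\tag{A.2}$$

Replacing the $a_0$ entry of $B^\dagger$ by $\hat u_{a_0b_0}$ gives a feasible point of (3.1) with objective at most $Cr_0$. Let $V=B^{(0)}-B^\dagger$ and $r=r_0(1+\|V\|_\infty)$. By (A.2), $\|P_{ab}(v_a-v_b)\|\le Cr$ on $\mathcal E$. Lemma 1(b) gives $\max_a\|v_a-\lambda\beta_a-\gamma\|\le Cr$.

Since $v_{b_0}=0$ and $\|v_{a_0}\|\le Cr_0$, we have $|\lambda|+\|\gamma\|\le Cr$. Thus $\|V\|_\infty\le Cr_0(1+\|V\|_\infty)$, which proves (c). □

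We next analyze Step 3 on the event of Lemma 2. Take $J=s$, or any $J\ge2$ if the link is analytic. Suppose that

$$K\ell\ge1,\qquad\frac{\log K}K\le J\ell\le c_0,\qquad\frac{r_0}{c_0}\le\sigma\le c_0^J\ell.\tag{A.3}$$

The small constant $c_0$ is chosen last. The other constants in Lemmas 3 and 4 do not depend on it, nor on $J$ in the analytic case. For a constant $C_2$ determined below, put

$$t_*=\frac\sigma\ell(C_2J\ell)^J+\Big(\frac{K+1/\sigma}N\Big)^{1/2}+\rho'(K+1/\sigma).\tag{A.4}$$

The first term is at most $\sigma C_2J(C_2c_0)^{J-1}$. Also $K/N\le r_0^3$ and $K\rho'\le r_0^2$. Hence (A.3) implies

$$r_0+t_*\le Cc_0\sigma.\tag{A.5}$$

**Lemma 3.** *Assume (A.3). Suppose $B^{(k)}=(\lambda\beta_a+\gamma)_a-\Delta$, where $\lambda^\dagger/2\le\lambda\le2\lambda^\dagger$ and $\|\Delta\|_\infty\le\sigma/(16L^2)$. For a suitable constant $C_1$, with conditional probability at least $1-n^{-3}$,*

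$$B^{(k+1)}=B^{(k)}+\tau(\mathcal L\Delta+\xi),\qquad\|\xi\|_\infty\le Cc_0\|\Delta\|_\infty+Ct_*.$$

*Here $(\mathcal L\Delta)_a=K^{-1}\sum_bW_{ab}(\Delta_a-\Delta_b)$. The matrices $W_{ab}=W_{ba}$ are symmetric, satisfy $0\preceq W_{ab}\preceq CI$, and satisfy $W_{ab}\succeq cP_{ab}$ when $a\sim b$.*

**Proof.** Put $G_x^*(u)=G_x\{(u-\tilde x'\gamma)/\lambda\}$. The uncorrupted mean rank in arm $e$ is $G_x^*(\hat\eta_e+\tilde x'\Delta_e)$, and $|\tilde x'\Delta_e|\le\sigma/4$.

*Active pairs.* Let $I_{ab}(x)=I_{ba}(x)$ indicate that the pair is active. Activity implies $|\tilde x'(\beta_a-\beta_b)|\le2\sigma/\lambda$. Lemma 2(b), (C.1) and (C.3)(i) give

$$EI_{ab}(X)\le C\sigma,\qquad\sum_bI_{ab}(x)\le\bar N:=C(K\sigma+\log K).\tag{A.6}$$

Conversely, let $a\sim b$ with $b$ central, and let $x\in\mathcal X$ satisfy $|\tilde x'(\beta_a-\beta_b)|\le\sigma/(2\lambda)$. Then $|\hat\eta_a-\hat\eta_b|\le\sigma$.

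Apply (C.3)(ii) with $r=C'J\ell$, and keep every $\lceil2K\ell/\lambda\rceil$th of the separated indices. For a large constant $C'$, at least $J$ remain, because $K\ell\ge1$. Their current indices are at least $2\ell-\sigma/2\ge\ell$ apart. They lie within $\lambda r+\sigma$ of $(\hat\eta_a+\hat\eta_b)/2$. Choosing $C_1\ge1$ so that $\lambda r+\sigma\le C_1J\ell$ makes the pair active.

*Size of the correction.* For an active pair, let $u_0=(\hat\eta_a+\hat\eta_b)/2$, $H=C_1J\ell$ and $\omega_j=q_j(\hat\eta_a)-q_j(\hat\eta_b)$. The denominator of $q_j$ has modulus at least $\ell^{J-1}(j-1)!(J-j)!$. For $|u-u_0|\le H$, therefore,

$$\sum_j|q_j'(u)|\le\frac{J(2H)^{J-2}\,2^{J-1}}{\ell^{J-1}(J-1)!}\le\frac{(12C_1)^J}\ell.$$

It follows that $\sum_j|\omega_j|\le(12C_1)^J\sigma/\ell\le Cc_0$.

*Mean of the update.* The Taylor polynomial of $G_x^*$ at $u_0$, of degree $J-1$, has error at most $C^J|u-u_0|^J$. By (3.3), for a suitable $C_2$,

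$$\Big|\sum_ew_{ab}(x,e)G_x^*(\hat\eta_e)\Big|\le C^J\Big(\sigma^J+H^J\sum_j|\omega_j|\Big)\le\frac\sigma\ell(C_2J\ell)^J.$$

Now replace $\hat\eta_e$ by $\hat\eta_e+\tilde x'\Delta_e$ inside $G_x^*$. Since $G_x^{*\prime}$ is Lipschitz, the first two terms of (3.2) contribute

$$G_x^{*\prime}(u_0)\,\tilde x'(\Delta_a-\Delta_b)+O(\sigma\|\Delta\|_\infty).$$

The interpolation terms contribute $O(c_0\|\Delta\|_\infty)$. Define

$$W_{ab}=\sigma^{-1}E\{I_{ab}(X)G_X^{*\prime}(u_0)\tilde X\tilde X'\}.$$

Since $A$ is uniform, (A.6) shows that the uncorrupted mean of the increment in (3.4), divided by $\tau$, is $(\mathcal L\Delta)_a+O(c_0\|\Delta\|_\infty+t_*)$. It also gives $W_{ab}\preceq CI$.

For $a\sim b$, write any vector as $v=P_{ab}v+z\theta$, with $\theta=\beta_a-\beta_b$. Take the ball from Lemma 2(b) for $P_{ab}v$. Keep its points with $|\tilde x'\theta|\le\sigma/(2\lambda)$ at which $z\tilde x'\theta$ is zero or has the sign of $\tilde x'P_{ab}v$. These points have probability at least $c\sigma$. At each of them the pair is active and $|\tilde x'v|\ge c\|P_{ab}v\|$. Hence $W_{ab}\succeq cP_{ab}$.

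*Noise and outliers.* Put $w_a=\sum_bw_{ab}$. Then $\sum_e|w_a(x,e)|\le3\sum_bI_{ab}(x)$. By (A.6),

$$|w_a|\le3\bar N,\qquad Ew_a(X,A)^2\le\frac9K\,\bar N\,E\sum_bI_{ab}(X)\le C\sigma\bar N.$$

Outliers change the mean increment, divided by $\tau$, by at most $C\rho\bar N/\sigma\le Ct_*$.

The value of $T$ chosen below is at most $C\log n$, so $m\ge cn/\log n$. Apply Bernstein's inequality and a union bound over the arms and coordinates. The sampling error is at most

$$C\Big\{\Big(\frac{\bar N\log n}{m\sigma}\Big)^{1/2}+\frac{\bar N\log n}{m\sigma}\Big\}\le Ct_*$$

with the stated probability. □

**Lemma 4.** *Assume (C.1)–(C.3) and (A.3). For a small constant $\tau$ and $T=\lceil C\log(1/t_*)\rceil$, we have $d(\hat B,B)\le Ct_*$ with probability at least $1-1/n$.*

**Proof.** Since $t_*\ge n^{-1/2}$, we have $T\le C\log n$. Put $\Delta^k=\Pi B^{(k)}-B^{(k)}$, which is orthogonal to $\mathcal T$. As long as Lemma 3 applies,

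$$\Delta^{k+1}=\Delta^k-\tau(I-\Pi)(\mathcal L\Delta^k+\xi).$$

The operator $\mathcal L$ is symmetric, positive semidefinite and of norm at most $C$. For $\Delta\perp\mathcal T$, Lemma 1(b) gives

$$\langle\Delta,\mathcal L\Delta\rangle=\frac1{2K^2}\sum_{a,b}(\Delta_a-\Delta_b)'W_{ab}(\Delta_a-\Delta_b)\ge c\|\Delta\|_2^2.$$

For small $\tau$, therefore,

$$\|\Delta^{k+1}\|_2\le(1-c\tau)\|\Delta^k\|_2+\tau\|\xi\|_\infty.$$

By Lemma 1(a), the matrix $K^{-1}\sum_bW_{ab}$ lies between $cI$ and $CI$. Both $K^{-1}\sum_bW_{ab}\Delta_b$ and $(\Pi\mathcal L\Delta)_a$ have norm at most $C\|\Delta\|_2$, the latter by Lemma 1(c). Thus

$$\|\Delta^{k+1}\|_\infty\le(1-c\tau)\|\Delta^k\|_\infty+C\tau\|\Delta^k\|_2+C\tau\|\xi\|_\infty.$$

Let $\|\cdot\|_*=\|\cdot\|_\infty+C_3\|\cdot\|_2$, with $C_3$ a large constant. Combine the last two inequalities, and take $c_0$ small enough to absorb the first term in the bound on $\xi$. We obtain

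$$\|\Delta^{k+1}\|_*\le(1-c)\|\Delta^k\|_*+Ct_*.$$

Lemmas 1(c) and 2(c) give $\|\Delta^0\|_*\le Cr_0$. Hence

$$\|\Delta^k\|_*\le C(1-c)^kr_0+Ct_*.\tag{A.7}$$

It remains to check the hypotheses of Lemma 3 by induction. By (A.5), the bound (A.7) is below $\sigma/(16L^2)$. Summing the increments gives

$$\|B^{(k)}-B^\dagger\|_\infty\le Cr_0+Ct_*\log(1/t_*)\qquad(k\le T).$$

This is small when $c_0$ is small. By Lemma 1(c), the scale $\lambda$ of $\Pi B^{(k)}$ stays in $[\lambda^\dagger/2,2\lambda^\dagger]$, which completes the induction.

Finally, $d(B^{(T)},B)\le C\|\Delta^T\|_\infty\le Ct_*$. The total failure probability is at most $1/(2n)+Tn^{-3}\le1/n$. □

**Proof of Theorem 1.** We always have $d(\hat B,B)\le L$, by letting $\lambda\downarrow0$ in (2.3). If $r_0$ exceeds a fixed small constant, then $(\log n)^sr_n\ge c$ and there is nothing to prove. If $K$ is below a fixed constant, take $T=0$. Lemma 2 then gives $d(\hat B,B)\le Cr_0\le C(\log n)r_n$.

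In the remaining case, take $J=s$ and

$$\sigma_1=N^{-1/3}K^{2(s-1)/3}+(\rho'K^{s-1})^{1/2},$$

$$\sigma=\max\{r_0/c_0,\ \min(1/K,\sigma_1)\},\qquad\ell=\max(\log K/K,\ c_0^{-s}\sigma).$$

Then (A.3) holds. Since $s\ge2$, we have $r_0\le\sigma_1$. The first term of (A.4) is therefore at most

$$C\sigma\ell^{s-1}\le Cr_0^2+C\sigma_1(\log K/K)^{s-1}.$$

Here $r_0^2\le C\{(K/N)^{1/2}+K\rho'\}$, and

$$\sigma_1K^{1-s}=(NK^{s-1})^{-1/3}+(\rho'/K^{s-1})^{1/2}.$$

Using $1/\sigma\le K+1/\sigma_1$, the other two terms of (A.4) are at most

$$C\{(K/N)^{1/2}+(NK^{s-1})^{-1/3}+K\rho'+(\rho'/K^{s-1})^{1/2}\}.$$

Thus $t_*\le C(\log n)^sr_n$, and Lemma 4 applies. □

For the lower bounds, write $\eta_a=\tilde x'\beta_a$ for $a\ge2$. Both $F_s$ and the logistic distribution function have positive continuous densities bounded by one.

**Lemma 5.** *Let $0<t\le1$ and let $\mathcal B\subset\mathcal X$ be measurable. Suppose that for each $x\in\mathcal X\setminus\mathcal B$ there is a signed measure $\nu_x$ on $[-1,1]$, measurable in $x$ and of total mass zero, such that $\chi_x(u)=\int F(u+v)\,\nu_x(dv)$ satisfies*

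$$\chi_x(\eta_2)=\dots=\chi_x(\eta_K)=0,\qquad|\chi_x(0)|\ge t\|\nu_x\|_{\rm TV}>0.$$

*Put $\pi_0=P(X\in\mathcal B)/K$. If $nt^2\pi_0\le c$ or $t\pi_0\le\rho$, then $t$ is undetectable.*

**Proof.** For $x\notin\mathcal B$, normalize $\|\nu_x\|_{\rm TV}=1$ and put

$$Q_x^0=|\nu_x|,\qquad Q_x^1=|\nu_x|+z_x\nu_x,\qquad z_x=\frac{\int\{F(v-t)-F(v)\}\,Q_x^0(dv)}{\chi_x(0)}.$$

Since $|z_x|\le1$, both are probability measures. On $\mathcal B$, let both be the point mass at zero.

Suppose first that each patient's main effect is drawn independently. It is drawn from $Q_X^0$ when $\beta_1=(-t,0,\dots,0)'$, and from $Q_X^1$ when $\beta_1=0$. The two success probabilities agree except on $\{A=1,\ X\in\mathcal B\}$, where they are $F(-t)$ and $F(0)$.

The Kullback–Leibler divergence between the two samples is at most $Cnt^2\pi_0$. In the first case of the lemma, their total variation distance is thus at most $1/4$. In the second case, randomly change zeros to ones on that event under the first hypothesis, so that the laws coincide. This changes a response with probability at most $t\pi_0\le\rho$. That probability does not involve the main effect outside $\mathcal B$.

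To obtain a main effect that is a function of $x$, partition $\mathcal X$ into finitely many small cells. Attach an independent uniform variable to each cell. Let $\mu(x)$ be the quantile of $Q_x^j$ at the variable attached to the cell of $x$. This defines a prior on measurable functions with $|\mu|\le1$.

When no two patients share a cell, their main effects are independent draws as above. For a fine partition, this fails with probability at most $0.01$. The two prior-averaged error probabilities of any test therefore sum to at least $3/4-0.02>2/3$. □

**Proof of Theorem 2.** Taking $\mathcal B=\mathcal X$ in Lemma 5 shows that

$$t=c\min\big[1,\max\{(K/n)^{1/2},K\rho\}\big]$$

is undetectable. This settles the case $K>n$, so assume $K\le n$.

From the numbers $\eta_2,\dots,\eta_K$ together with $s$ copies of $1$, select the $s$ of smallest modulus. Call them $z_1,\dots,z_s$, with moduli $d_1\le\dots\le d_s\le1$. Fix a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. If $d_1>0$, put

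$$\chi(u)=\varphi(u/d_s)\prod_{j<s}(1-u/z_j).$$

Then $\chi(0)=1$, and $\chi$ vanishes at every $\eta_a$.

Let $\partial$ denote differentiation. The density of $F_s$ is the fundamental solution of $(1+\partial)^{s-1}(1-\partial)$. Hence the function $k=\partial(1+\partial)^{s-1}(1-\partial)\chi$ satisfies $F_s*k=\chi$ and $\int k=0$. Take $\nu_x(dv)=k(-v)\,dv$. Rescaling by $d_s$ gives

$$\|\nu_x\|_{\rm TV}\le C\sum_{j=1}^{s+1}\|\chi^{(j)}\|_1\le Cd_s^{-s}\prod_{j<s}\frac{d_s}{d_j}=\frac C{d_1\cdots d_s}.$$

We may therefore take $\mathcal B=\{x:d_1\cdots d_s<Ct\}$.

For fixed $x$, generic indices are independent and have bounded density. For $0<\alpha<1$, it follows that

$$E\min(1,|\eta_a|)^{\alpha-1}\le C/\alpha.\tag{A.8}$$

Summing over all sets of at most $s$ arms gives $E(d_1\cdots d_s)^{\alpha-1}\le(CK/\alpha)^s$. Apply Markov's inequality and Fubini's theorem, and then Markov's inequality over the arms. With probability at least $0.9$,

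$$\pi_0\le Ct^{1-\alpha}K^{s-1}\alpha^{-s}.$$

Take $\alpha=1/(2\log n)$ and $t=\kappa t_0$, where $\kappa$ is a small constant and

$$t_0=\max\Big[\{nK^{s-1}(\log n)^s\}^{-1/3},\ \big\{\rho/\{K^{s-1}(\log n)^s\}\big\}^{1/2}\Big].$$

Since $n^{-C}\le t_0\le1$, we have $\pi_0\le Ct_0K^{s-1}(\log n)^s$. One of the two conditions of Lemma 5 holds, according to which term attains the maximum. The larger of our two undetectable values satisfies the claimed bound.

Finally, under (C.3) some arm $b$ has $\|\beta_b^\circ\|\ge1/L$. The directions of $\beta_b-\beta_1$ under the two hypotheses then differ by an angle of at least $ct$. An estimator with loss below a small multiple of $t$ would identify the hypothesis. This proves the last assertion. □

**Proof of Theorem 3.** (a) Put

$$\kappa=\frac\delta{\log(1/c_0)},\qquad J=\lceil\kappa\log n\rceil,\qquad J\ell=\min\Big\{c_0,\frac{\exp(-1/\kappa)}{C_2}\Big\},\qquad\sigma=c_0^J\ell.$$

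Then $(C_2J\ell)^J\le1/n$ and $\sigma\asymp n^{-\delta}/\log n$. For large $C_\delta$, we have $K\ell\ge1$. For large $n$, we have $J\ell\ge\log K/K$. Also $r_0\le n^{-(1-\delta)/3}\log n=o(\sigma)$, because $\delta<1/4$.

Thus (A.3) holds, and Lemma 4 gives

$$d(\hat B,B)=O\{n^{-1/2+\delta/2}(\log n)^2\}.$$

This is below $n^{-1/2+\delta}$ for large $n$.

(b) Put $y=\exp(u)$, $y_a=\exp(\eta_a)$ and $z_j=1+j/K$ for $j=0,\dots,K$. By partial fractions,

$$\chi(u):=\frac{y\prod_{a=2}^K(y-y_a)}{\prod_{j=0}^K(y+z_j)}=\sum_{j=0}^K\nu_j\frac y{y+z_j},\qquad\nu_j=\frac{\prod_{a=2}^K(-z_j-y_a)}{\prod_{i\ne j}(z_i-z_j)}.$$

The numerator of $\chi/y$ has degree two below its denominator, so $\sum_j\nu_j=0$. For the logistic link, $y/(y+z_j)=F(u-\log z_j)$. Let $\nu_x$ place mass $\nu_j$ at $-\log z_j\in[-1,0]$.

The $y_a$ are bounded, and $\prod_{i\ne j}|z_i-z_j|=j!(K-j)!/K^K$. Hence

$$\|\nu_x\|_{\rm TV}\le C^K,\qquad|\chi(0)|\ge C^{-K}\prod_{a=2}^K\min(1,|\eta_a|).$$

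Lemma 5 therefore applies with $\mathcal B=\{x:\prod_{a\ge2}\min(1,|\eta_a|)<C^Kt\}$.

Use independence, (A.8) with $\alpha=\delta$, and Markov's inequality as before. With probability at least $0.9$,

$$\pi_0\le10\,t^{1-\delta}(C/\delta)^K\le10\,t^{1-\delta}n^\delta,$$

provided that $K\le c_\delta\log n$ with $c_\delta$ small. For $t=n^{-1/3-\delta}$, this gives

$$nt^2\pi_0\le10\,n^{-5\delta/3+\delta^2}\to0.$$

Thus $t$ is undetectable. The consequence for estimation follows as in Theorem 2. □
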